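# A short proof of Huang's rate of convergence for spline regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Huang (Statist. Probab. Lett. 65 (2003) 207) on least-squares estimation under a possibly misspecified model. The proof consists of one normal equation and one computation of a mean and a variance. It gives an explicit finite-sample bound, and it needs only a one-sided comparison of the empirical and theoretical norms. For the applications, this comparison is verified directly for tensor product and ANOVA spline spaces.

*Keywords:* Bessel's inequality; Functional ANOVA; Least squares; Misspecified models

## 1. Introduction

Huang (2003, Theorem 1) bounds the error of a least-squares fit over a linear space $G$ in terms of the dimension of $G$ and an arbitrary element $g^*\in G$. The element $g^*$ need only be bounded and close to the target in $L_2$. Building on Huang (1998), his proof inserts two functions between the estimate and the target, namely the empirical and the theoretical projection of the regression function onto $G$. This produces a variance component, an estimation bias and an approximation error. The first is handled by reference to the earlier paper, and the second is split again into two suprema of empirical processes.

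Short analyses of least squares have since been given by Cohen et al. (2013), Belloni et al. (2015, Theorem 4.1) and Lecué and Mendelson (2016). They too are centered at the theoretical projection, which need not be uniformly bounded in $n$. They control its residual through further assumptions, such as a bound on the sum of squares of an orthonormal basis, a bounded or independent residual, or fourth moments. Huang's theorem makes none of these assumptions.

In this note we dispense with both projections and compare the estimate directly with $g^*$. The resulting score does not have mean zero, but its mean is a vector of Fourier coefficients of the approximation error, so Bessel's inequality controls it. Its variance involves only $Y-g^*(X)$, which the hypotheses control. A single second moment therefore replaces the variance component and both parts of the estimation bias.

The tools are standard. Our deterministic step is a one-sided form of the upper bound in Kuchibhotla et al. (2019, Theorem 2.1), who point out that the center may be chosen freely. The same pattern underlies Strang's first lemma for finite elements (Ciarlet, 1978, Theorem 4.1.1). Our probabilistic step is the usual calculation for orthogonal series estimates (Čencov, 1962). The use of only a lower bound on the empirical norm follows Lecué and Mendelson (2016). Our contribution is the observation that these two steps, taken at $g^*$, already prove the whole theorem.

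Section 2 states the theorem and Section 3 applies it to splines. Section 4 contains the proof and can be read immediately after Section 2. The lemmas of Section 5 serve only the applications.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm and $\|\cdot\|_2$ for the Lebesgue $L_2$ norm. The relation $a_n\lesssim b_n$ stands for $a_n\leqslant Cb_n$ with $C$ independent of $n$, and $a_n\asymp b_n$ for this relation in both directions.

## 2. The main asymptotic result

Let $X$ take values in a compact subset $\mathcal X$ of a Euclidean space, let $Y$ be real with $E(Y^2)<\infty$, and put $\mu(x)=E(Y|X=x)$. Given observations $(X_i,Y_i)$, $1\leqslant i\leqslant n$, write
$$\langle f,g\rangle=E[f(X)g(X)],\qquad \|f\|^2=\langle f,f\rangle,\qquad \|f\|_n^2=\frac1n\sum_{i=1}^n f^2(X_i).$$

The working model is a linear space $H$ of square-integrable functions, which need not contain $\mu$. The target $\mu^*$ is the orthogonal projection of $\mu$ onto $H$. The fitting space $G=G_n\subset H$ is a nonrandom linear space of finite dimension $N_n\geqslant1$, and $\hat\mu$ is any minimizer of $\sum_i\{Y_i-g(X_i)\}^2$ over $g\in G$. Functions that agree almost surely are identified, which can only lower $N_n$. Since $\mu-\mu^*$ is orthogonal to $G$,
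$$E[Yg(X)]=\langle\mu^*,g\rangle,\qquad g\in G.\tag{1}$$

The conditions are numbered as in Huang (2003). The third is used only for splines.

*Condition 1:* The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$.

*Condition 2:* $B=\sup_xE(Y^2|X=x)$ is finite.

*Condition 3:* For some $M>0$, the law of $X$ is at least $M$ times Lebesgue measure on $\mathcal X$.

*Condition 4:* $\sup_{0\ne g\in G}\big|\|g\|_n^2/\|g\|^2-1\big|\to0$ in probability.

Condition 4 implies the following weaker condition, with $\kappa=2$.

*Condition 4′:* For some constant $\kappa\geqslant1$, the event
$$\Omega_n=\{\|g\|^2\leqslant\kappa\|g\|_n^2\text{ for all }g\in G\}$$
has probability tending to one.

Denote the error by $D_n=\|\hat\mu-\mu^*\|_n^2+\|\hat\mu-\mu^*\|^2$.

**Theorem 1.** *Under Conditions 1, 2 and 4′, and hence under Conditions 1, 2 and 4, every choice of $g^*=g_n^*\in G$ satisfies*
$$D_n=\mathrm{O_P}\Big(\{1+\|g^*\|_\infty^2\}\frac{N_n}{n}+\|g^*-\mu^*\|^2\Big).$$
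*More precisely, for all $n\geqslant1$ and $t>0$,*
$$P\Big(D_n>8\kappa^2t\Big[\{B+\|g^*\|_\infty^2\}\frac{N_n}{n}+\|g^*-\mu^*\|^2\Big]\Big)\leqslant\frac1t+P(\Omega_n^c).\tag{2}$$

The first assertion, under Condition 4, is Huang's theorem. Since the right side of (2) does not involve $g^*$, the square bracket may be replaced by its infimum over $G$. The bound thus holds for all $g^*$ simultaneously.

For splines it is convenient to have a variant that needs neither Condition 2 nor a bounded approximant. Put
$$A_n=\sup_{0\ne g\in G}\frac{\|g\|_\infty}{\|g\|},\qquad \rho_n=\inf_{g\in G}\|g-\mu^*\|.$$

**Proposition 1.** *If $A_n<\infty$ and Conditions 1 and 4′ hold, then $D_n=\mathrm{O_P}(A_n^2/n+\rho_n^2)$.*

Bounds of this second kind appear in Cohen et al. (2013) and Belloni et al. (2015). Here it follows by changing one line of the proof of Theorem 1.

## 3. Application to spline regression

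Take $\mathcal X=[0,1]^L$. For each coordinate $l$, let $G_l$ consist of the splines of degree $m\geqslant0$ with $J_n\geqslant2$ interior knots, all knot intervals having length $\asymp J_n^{-1}$. Fix a family $\mathcal S$ of subsets of $\{1,\dots,L\}$ that is closed under taking subsets, and suppose that $d=\max_{s\in\mathcal S}\#(s)\geqslant1$.

For $s\in\mathcal S$, let $H_s$ be the space of square-integrable functions of $(x_l)_{l\in s}$, and let $G_s$ be the tensor product of the $G_l$, $l\in s$. Both consist of the constants when $s$ is empty. Put $H=\sum_sH_s$ and $G=\sum_sG_s$, and assume as before that the projection $\mu^*$ exists. The case $d=1$ is the additive model and $d=L$ is the saturated one.

**Corollary 1.** *If Conditions 1 and 3 hold and $J_n^d\log(J_n)/n\to0$, then $D_n=\mathrm{O_P}(J_n^d/n+\rho_n^2)$.*

**Proof.** Take $\kappa=2$. By Lemmas 1 and 2 of Section 5, $A_n^2\lesssim J_n^d$ and $P(\Omega_n^c)\lesssim J_n^d\exp(-cn/J_n^d)\to0$, for some $c>0$. Now use Proposition 1. □

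To bound $\rho_n$, let $\omega_r(f,t)_2$ be the supremum over $|h|\leqslant t$ of the Lebesgue $L_2$ norm of the $r$th difference $\Delta_h^rf$, taken over the set where this difference is defined. We quote the Jackson inequality for tensor product splines (Dahmen et al., 1980, Section 4): for $f\in L_2([0,1]^{\#(s)})$,
$$\inf_{g\in G_s}\|g-f\|_2\leqslant C\,\omega_{m+1}(f,J_n^{-1})_2,$$
where $C$ depends only on $m$, $\#(s)$ and the mesh ratio.

**Corollary 2.** *In the setting of Corollary 1, let $X$ have a bounded density. Suppose that $\mu^*=\sum_s\mu_s^*$, where $\mu_s^*\in H_s$ and $\omega_{m+1}(\mu_s^*,t)_2=\mathrm O(t^\alpha)$ for some $\alpha>0$. Then*
$$D_n=\mathrm{O_P}(J_n^d/n+J_n^{-2\alpha}).$$
*The choice $J_n\asymp n^{1/(2\alpha+d)}$ is always admissible and gives $D_n=\mathrm{O_P}(n^{-2\alpha/(2\alpha+d)})$.*

**Proof.** A bounded density gives $\|\cdot\|\lesssim\|\cdot\|_2$. Approximating each $\mu_s^*$ by the Jackson inequality and summing, we get $\rho_n\lesssim J_n^{-\alpha}$. □

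For $\alpha<m+1$, the smoothness assumption is membership in the Besov space $B^\alpha_{2,\infty}$, as in Corollaries 1 and 2 of Huang (2003). At $\alpha=m+1$ our assumption is more restrictive. The growth condition involves $d$ in place of his $d'=\max_{s,s'\in\mathcal S}\#(s\cup s')$, a gain that can also be obtained from the matrix inequalities in Cohen et al. (2013) or Belloni et al. (2015).

An upper bound on the density is not listed in Huang's corollaries, but some assumption of this kind is needed. Let $L=1$, let $X$ equal $0$ with probability $1/2$ and be uniform otherwise, and let $\mu$ be the indicator of $\{0\}$. Then $\mu$ vanishes Lebesgue almost everywhere. Yet by (8) below, every $g\in G$ has
$$2\|g-\mu\|^2=\{g(0)-1\}^2+\|g\|_2^2\geqslant c/J_n$$
for a constant $c>0$. This issue concerns only the size of $\rho_n$ and does not affect Theorem 1.

## 4. Proof of Theorem 1

Fix $g^*\in G$. We may assume that it is bounded, since otherwise there is nothing to prove. Choose a basis $\phi_1,\dots,\phi_{N_n}$ of $G$ that is orthonormal for $\langle\cdot,\cdot\rangle$, and define the vector $z$ by
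$$z_j=\frac1n\sum_{i=1}^n\{Y_i-g^*(X_i)\}\phi_j(X_i).$$

*The normal equation:* Write $u=\hat\mu-g^*=\sum_jb_j\phi_j$. Since $u\in G$, we have $\sum_i\{Y_i-\hat\mu(X_i)\}u(X_i)=0$. Hence
$$\|u\|_n^2=\frac1n\sum_{i=1}^n\{Y_i-g^*(X_i)\}u(X_i)=\sum_jb_jz_j\leqslant\|u\|\,|z|.$$
On $\Omega_n$ the left side is at least $\|u\|^2/\kappa$, so $\|u\|\leqslant\kappa|z|$ and then $\|u\|_n^2\leqslant\kappa|z|^2$. As $\hat\mu-\mu^*=u+(g^*-\mu^*)$, it follows that
$$D_n\leqslant4\kappa^2|z|^2+2\|g^*-\mu^*\|_n^2+2\|g^*-\mu^*\|^2\quad\text{on }\Omega_n.\tag{3}$$

*The second moment:* Each $z_j$ is an average of $n$ i.i.d. variables, whose mean is $\langle\mu^*-g^*,\phi_j\rangle$ by (1). By Bessel's inequality the squared means sum to at most $\|g^*-\mu^*\|^2$. Adding the variances gives
$$E|z|^2\leqslant\|g^*-\mu^*\|^2+\frac1n\sum_jE[\{Y-g^*(X)\}^2\phi_j^2(X)].\tag{4}$$
Conditioning on $X$ shows that each of the $N_n$ terms of the sum is at most $2\{B+\|g^*\|_\infty^2\}$. Also $E\|g^*-\mu^*\|_n^2=\|g^*-\mu^*\|^2$. The right side of (3) therefore has expectation at most
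$$8\kappa^2\Big[\{B+\|g^*\|_\infty^2\}\frac{N_n}n+\|g^*-\mu^*\|^2\Big].$$
Markov's inequality gives (2), and with it the theorem. □

**Proof of Proposition 1.** By the Cauchy–Schwarz inequality and its case of equality,
$$\sum_j\phi_j^2(x)=\sup_{g\in G,\ \|g\|=1}g^2(x)\leqslant A_n^2.\tag{5}$$
Inequalities (3) and (4) did not use Condition 2. Apply them to the element $g^*$ of $G$ closest to $\mu^*$, so that $\|g^*-\mu^*\|=\rho_n$. By (1), $Y-g^*(X)$ is orthogonal to $g^*(X)$, whence $E\{Y-g^*(X)\}^2\leqslant E(Y^2)$. The sum in (4) is then at most $A_n^2E(Y^2)$, and Markov's inequality applies as before. □

## 5. Comparison of the empirical and theoretical norms

The comparison of norms is a hypothesis of Theorem 1, both here and in Huang (2003). We now verify it for the spaces of Section 3.

### 5.1. General fitting spaces

The first lemma is a known case of the matrix Chernoff bound (Ahlswede and Winter, 2002; Tropp, 2012), which Cohen et al. (2013) use for the same purpose. We include a proof, by the method of Ahlswede and Winter. That method needs the Golden–Thompson inequality (see Forrester and Thompson, 2014) only in the rank-one form (6), which we check directly.

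**Lemma 1.** *If Condition 1 holds, $A_n<\infty$ and $\kappa=2$, then $P(\Omega_n^c)\leqslant N_n\exp\{-n/(8A_n^2)\}$.*

**Proof.** Put $\gamma=1-e^{-1}$. We first show that, for a symmetric matrix $T$ and a vector $w$ with $|w|\leqslant1$,
$$\operatorname{tr}e^{-T-ww^\top}\leqslant\operatorname{tr}e^{-T}-\gamma\,w^\top e^{-T}w.\tag{6}$$
Let $T_t=T+tww^\top$ and $q(t)=w^\top e^{-T_t}w$. The derivative of the matrix exponential is
$$\frac{\mathrm d}{\mathrm dt}e^{-T_t}=-\int_0^1e^{-aT_t}ww^\top e^{-(1-a)T_t}\,\mathrm da.\tag{7}$$
Diagonalizing $T_t$ and using Hölder's inequality gives $0\leqslant w^\top e^{-aT_t}w\leqslant q(t)^a$ for $0<a<1$. Multiplying (7) by $w^\top$ and $w$ thus yields $q'\geqslant-q$, so $q(t)\geqslant e^{-t}q(0)$ for $t\geqslant0$. The trace of (7) equals $-q(t)$, and integrating it over $[0,1]$ proves (6).

Now let $w_i=(\phi_j(X_i))_j/A_n$ and $W_k=\sum_{i\leqslant k}w_iw_i^\top$, with $W_0=0$. Then $|w_i|\leqslant1$ by (5), and $E(w_iw_i^\top)=I/A_n^2$. By (6) and independence,
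$$E\operatorname{tr}e^{-W_k}\leqslant(1-\gamma/A_n^2)\,E\operatorname{tr}e^{-W_{k-1}}.$$
Hence $E\operatorname{tr}e^{-W_n}\leqslant N_n\exp(-\gamma n/A_n^2)$.

For $g=\sum_jb_j\phi_j$ we have $b^\top W_nb=n\|g\|_n^2/A_n^2$. Outside $\Omega_n$, therefore, $W_n$ has an eigenvalue below $n/(2A_n^2)$, and so $\operatorname{tr}e^{-W_n}>\exp\{-n/(2A_n^2)\}$. Since $\gamma-1/2>1/8$, Markov's inequality completes the proof. □

### 5.2. Saturated and ANOVA spline spaces

**Lemma 2.** *Under Condition 3, the space $G$ of Section 3 satisfies $N_n\leqslant A_n^2\lesssim J_n^d$.*

**Proof.** Taking expectations in (5) gives $N_n\leqslant A_n^2$. On polynomials of degree at most $m$, the supremum and $L_2$ norms over $[0,1]$ are equivalent. Rescaling to each knot interval gives
$$\|g\|_\infty^2\leqslant CJ_n\|g\|_2^2,\qquad g\in G_l.\tag{8}$$
Choose a Lebesgue-orthonormal basis $\psi_{l0}=1,\psi_{l1},\psi_{l2},\dots$ of $G_l$. As in (5), inequality (8) implies $\sum_k\psi_{lk}^2\leqslant CJ_n$ everywhere.

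The products $\prod_l\psi_{lk_l}(x_l)$ with $\{l:k_l\ne0\}\in\mathcal S$ are Lebesgue-orthonormal, and they span $G$ because $\mathcal S$ is closed under taking subsets. Their squares sum to at most $\sum_{s\in\mathcal S}(CJ_n)^{\#(s)}\lesssim J_n^d$. By the Cauchy–Schwarz inequality and Condition 3,
$$\|g\|_\infty^2\lesssim J_n^d\|g\|_2^2\leqslant M^{-1}J_n^d\|g\|^2,\qquad g\in G.\qquad\square$$
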